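# A Short Regularity Proof for Relaxed Cone Placement in Conformal Flattening

Claude

*Autonomous unpublished manuscript*

Cone singularities reduce the area distortion of a conformal flattening, and they can be chosen by solving a convex problem over curvature measures. Soliman, Slepčev, and Crane showed that the minimizer lies in $H^{-1}$, and so contains no cones, but can be rounded to cones at little cost. The earlier regularity proofs known to us first show that the optimal potential is bounded, using potential theory or a Kato-type inequality for measures. We show that this step can be skipped. One implicit step of heat flow cannot increase the total angle, so it cannot lower the distortion of a minimizer, and expanding a square then gives the $H^{-1}$ bound. The proof applies to any compact connected surface with smooth nonempty boundary, with fixed Dirichlet data, a uniform penalty on total angle, and a distortion weight bounded above and away from zero. We also give short proofs of the stability and optimality guarantees in this setting.

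**Additional Key Words and Phrases:** conformal flattening, cone singularities, optimal control with measures, elliptic regularity

## 1 INTRODUCTION

A conformal map of a curved surface into the plane keeps angles intact but may distort areas badly. Concentrating curvature at a few *cone points* can remove most of this distortion, provided the cones are well chosen. Soliman et al. [2018] choose them by allowing an arbitrary curvature measure and minimizing distortion plus a multiple of the total angle. Their main analytical result (Theorem C.4, for topological disks) is that the optimal measure belongs to $H^{-1}$ and therefore has no point masses. A companion result (Theorem C.5) shows that moving curvature a short distance changes the distortion only slightly, which justifies rounding the measure to cones.

Our purpose is to simplify the proof of the regularity theorem. The idea is to compare the minimizer with a slightly diffused copy of itself. For compact connected surfaces with smooth nonempty boundary, under the assumptions of Sec. 4.1, we obtain:

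- $H^{-1}$ regularity with an explicit estimate, using no adjoint state, optimality system, or pointwise bound on the solution,
- stability in the Wasserstein distance with any Hölder exponent below one, and
- the conclusion that the relaxed optimum is the infimum of distortion over cone configurations of no greater total angle.

Sec. 3 collects the background and Sec. 4 states the results, which are proved in Sec. 5. Sec. 6 compares the argument with its predecessors. The only PDE estimates we import are the $H^2$ estimate for the Poisson equation and the Sobolev embedding.

**Remark.** *App. A contains the routine existence proof. It also recovers the pointwise bound of earlier work, on which none of our main results depend.*

## 2 RELATED WORK

*Cone Placement.* Cone flattenings were introduced to geometry processing by Kharevych et al. [2006]. The relaxation studied here, and the regularity, stability, and optimality statements that we reprove, come from Soliman et al. [2018].

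*Optimal Control with Measures.* The relaxation is an elliptic control problem of the kind treated by Casas et al. [2012]. On Euclidean domains, Pieper and Vexler [2013] had already shown that a bounded target gives a bounded optimal state and a control in $H^{-1}$. Casas and Kunisch [2014] extended this to semilinear equations. The simplest earlier proof we know, and the closest to ours, is that of Ponce and Wilmet [2018, Theorem 3]. They too compare the minimizer with a competitor, which they obtain by truncating the state. Related regularity results are classical for biharmonic obstacle problems [Frehse 1971; Caffarelli and Friedman 1979; Caffarelli et al. 1982], which have the same form as the pre-dual of the relaxation.

*Resolvents and Invariant Convex Sets.* Our ingredients are not new. Testing a variational inequality with a resolvent goes back to Brezis and Stampacchia [1968]. Ouhabaz [1996] characterized the convex sets that are invariant under a semigroup in terms of the nearest-point projection. Given Lemma 5.1, our Eqn. 7 is an instance of his criterion. Lemma 5.1 is itself a form of the $L^1$ contraction property of resolvents [Brezis and Strauss 1973], and our stability proof is the usual duality between transport costs and Hölder functions. Our contribution is the observation that resolvent comparison settles the regularity question directly. We have not seen it used for this problem before. All of these arguments are written out below.

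## 3 BACKGROUND

Throughout, $(M,g)$ is a smooth, compact, connected Riemannian surface with smooth nonempty boundary. It has area element $dA$, distance $d$, and Gaussian curvature $K$. The weight $w$ is a measurable function lying between two positive constants. We write

$$\langle a,b\rangle:=\int_M ab\,w\,dA,\qquad D(a,b):=\int_M\nabla a\cdot\nabla b\,dA,$$

and set $\|a\|_w^2:=\langle a,a\rangle$ and $D(a):=D(a,a)$. The Laplacian $\Delta$ is taken to be positive, so that $\int_M\eta\,\Delta\psi\,dA=D(\eta,\psi)$ for $\eta\in H_0^1$.

### 3.1 Measures and Potentials

Let $V:=\{\psi\in H_0^1:\Delta\psi\in L^2\}$. The map $\Delta:V\to L^2$ is a bijection. We use two textbook facts [Taylor 2011, Chapters 4 and 5]: $\|\psi\|_{H^2}\le C\|\Delta\psi\|_{L^2}$ for $\psi\in V$, and in two dimensions $H^2$ embeds continuously in $C^{0,\alpha}$ for $0<\alpha<1$. Hence each $\psi\in V$ is continuous, vanishes on $\partial M$, and satisfies

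$$|\psi(x)-\psi(y)|\le C_\alpha\,d(x,y)^\alpha\,\|\Delta\psi\|_{L^2}.\tag{1}$$

Let $\mathcal M$ be the space of finite signed Radon measures on $M$, with the total variation norm $\|\cdot\|_{\mathcal M}$. Taking $y\in\partial M$ in Eqn. 1 bounds $\sup|\psi|$ by a multiple of $\|\Delta\psi\|_{L^2}$. By the Riesz representation theorem, each $\mu\in\mathcal M$ therefore has a unique *potential* $S\mu\in L^2$ with

$$\int_M (S\mu)\,\Delta\psi\,dA=\int_M\psi\,d\mu\qquad\text{for all }\psi\in V.\tag{2}$$

This is the standard solution of $\Delta v=\mu$ with zero boundary values [Littman et al. 1963]. For $z\in V$, the potential of $(\Delta z)\,dA$ is $z$.

The $H^{-1}$ norm of $\mu$ is the supremum of $\int\psi\,d\mu$ over smooth $\psi$ with $D(\psi)\le1$ and compact support in the interior of $M$. If $S\mu\in H_0^1$, the left side of Eqn. 2 equals $D(S\mu,\psi)$, and so

$$\|\mu\|_{H^{-1}}^2=D(S\mu).\tag{3}$$

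### 3.2 The Resolvent

For $t>0$ and $h\in L^2$, let $R_th\in H_0^1$ be the unique weak solution of

$$t\,\Delta R_th=w\,(h-R_th).\tag{4}$$

This is one backward Euler step of heat flow. The right side is in $L^2$, so $R_th\in V$. We need two properties of the linear map $R_t$.

*Symmetry.* Testing Eqn. 4 with $R_tk$ gives $\langle h,R_tk\rangle=\langle R_th,R_tk\rangle+tD(R_th,R_tk)$, which is symmetric in $h$ and $k$.

*Maximum principle.* If $h\le c$ for a constant $c\ge0$, then $R_th\le c$. Indeed, testing with $\eta:=(R_th-c)^+\in H_0^1$ gives $tD(\eta)=\langle h-R_th,\eta\rangle\le0$, so $\eta=0$. In particular, $|h|\le1$ implies $|R_th|\le1$, and this holds at every point because $R_th$ is continuous.

## 4 SMOOTH FORMULATION

### 4.1 Relaxation

A conformal metric $e^{2u}g$ with curvature measure $\mu$ satisfies $\Delta u=K-\mu$. Once the Dirichlet data for $u$ are fixed, we have $u=f-S\mu$, where $f$ is the log conformal factor of the flattening without cones. The relaxed problem is

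$$\underset{\mu\in\mathcal M}{\text{minimize}}\quad E(\mu)+\lambda\|\mu\|_{\mathcal M},\qquad E(\mu):=\tfrac12\|f-S\mu\|_w^2,\tag{5}$$

where $\lambda>0$ is a constant. **We assume only that $f$ is bounded and measurable.** The setting of Soliman et al. [2018, App. C] is the case where $M$ is a disk and the Dirichlet data vanish, so that $f=S(K\,dA)\in V$.

A *cone configuration* is a finite sum $\sum_i\theta_i\delta_{p_i}$ with real angles $\theta_i$ at distinct interior points $p_i$. Its norm is the total angle $\sum_i|\theta_i|$.

### 4.2 Guarantees

Does the relaxation produce cones, and if not, what does it tell us about them? The following statements answer both questions under the assumptions above.

**Proposition 4.1.** *Problem 5 has a unique minimizer $\bar\mu$, and $|\bar\mu|(\partial M)=0$.*

**Theorem 4.2 (Regularity).** *The potential $v:=S\bar\mu$ lies in $H_0^1$. The measure $\bar\mu$ lies in $H^{-1}$, has no atoms, and satisfies*

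$$\|\bar\mu\|_{H^{-1}}^2=D(v)\le\|f\|_{L^\infty}\|\bar\mu\|_{\mathcal M}.\tag{6}$$

*If in addition $f\in H_0^1$, then*

$$D(v)+D(f-v)\le D(f).\tag{7}$$

For zero Dirichlet data, Eqn. 7 gives $\|\bar\mu\|_{H^{-1}}\le\|K\|_{H^{-1}}$ for every $\lambda$ and $w$. It also shows that the optimal log conformal factor $f-v$ has no more Dirichlet energy than $f$.

**Theorem 4.3 (Stability).** *Let $0<\alpha<1$, and let $\pi$ be a finite signed measure on $M\times M$ with marginals $\mu$ and $\nu$. Then*

$$\|S\mu-S\nu\|_{L^2}\le C_\alpha\int_{M\times M}d(x,y)^\alpha\,d|\pi|.\tag{8}$$

*In particular, probability measures satisfy $\|S\mu-S\nu\|_{L^2}\le C_\alpha W_2(\mu,\nu)^\alpha$, where $W_2$ is the quadratic Wasserstein distance.*

The left side is the $H^{-2}$ norm of $\mu-\nu$ as defined by Soliman et al. Taking $M$ to be a Euclidean disk gives the continuity asserted in their Theorem C.5, and $\alpha=1/2$ gives the rate obtained in its proof.

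**Corollary 4.4 (Optimality).** *Let $\Phi:=\|\bar\mu\|_{\mathcal M}$. The infimum of $E$ over cone configurations of total angle at most $\Phi$ equals $E(\bar\mu)$. It is attained only if $\Phi=0$.*

## 5 REGULARITY AND ROUNDING

### 5.1 Regularity

We first check that diffusing a potential does not increase the total angle.

**Lemma 5.1.** *For all $\mu\in\mathcal M$ and $t>0$, we have $\|\Delta R_tS\mu\|_{L^1}\le\|\mu\|_{\mathcal M}$.*

*Proof.* Put $v:=S\mu$ and $h:=\operatorname{sgn}(v-R_tv)$. Using Eqn. 4, symmetry, Eqn. 4 again, Eqn. 2, and the maximum principle, in that order,

$$\|\Delta R_tv\|_{L^1}=\tfrac1t\langle v-R_tv,h\rangle=\tfrac1t\langle v,h-R_th\rangle=\int_M v\,\Delta R_th\,dA=\int_M R_th\,d\mu\le\|\mu\|_{\mathcal M}.\qquad\square$$

A minimizer therefore cannot lose distortion by being diffused. This is the only way in which we use minimality.

*Proof of Theorem 4.2.* Let $z_t:=R_tv$. The measure $(\Delta z_t)\,dA$ has potential $z_t$, and by Lemma 5.1 its norm is at most $\|\bar\mu\|_{\mathcal M}$. Minimality gives $\|f-v\|_w\le\|f-z_t\|_w$. Expanding the square and using Eqn. 4,

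$$0\le\|f-z_t\|_w^2-\|f-v\|_w^2=2t\int_M(f-z_t)\,\Delta z_t\,dA-\|v-z_t\|_w^2 .$$

Since $\int z_t\,\Delta z_t\,dA=D(z_t)$, this rearranges to

$$\boxed{\;D(z_t)+\frac1{2t}\|v-z_t\|_w^2\;\le\;\int_M f\,\Delta z_t\,dA\;\le\;\|f\|_{L^\infty}\|\bar\mu\|_{\mathcal M},\;}\tag{9}$$

where the last step is Lemma 5.1 again. As $t\to0$, the functions $z_t$ thus stay bounded in $H_0^1$ and converge to $v$ in $L^2$. Hence $v\in H_0^1$ and $z_t\rightharpoonup v$ in $H_0^1$. Weak lower semicontinuity of $D$ and Eqn. 3 give Eqn. 6.

If $f\in H_0^1$, the middle term of Eqn. 9 is $D(f,z_t)$. In the limit we get $D(v)\le D(f,v)$, which is equivalent to Eqn. 7.

The absence of atoms follows from the usual logarithmic cutoff. Fix an interior point $p$ and a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For small $\varepsilon>0$, let $\psi_\varepsilon:=\chi(\log d(p,\cdot)/\log\varepsilon)$. This function equals $1$ within distance $\varepsilon^2$ of $p$ and vanishes beyond distance $\varepsilon$. Moreover,

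$$D(\psi_\varepsilon)\le \frac{C}{\log^2\varepsilon}\int_{\varepsilon^2}^{\varepsilon}\frac{dr}{r}=\frac{C}{|\log\varepsilon|}\to0.$$

By dominated convergence and Eqn. 6, $\bar\mu(\{p\})=\lim\int\psi_\varepsilon\,d\bar\mu=0$. Boundary atoms are excluded by Proposition 4.1. $\square$

### 5.2 Rounding

Although the minimizer contains no cones, it can be replaced by nearby cones. The estimate we need is dual to Eqn. 1.

*Proof of Theorem 4.3.* Choose $\psi\in V$ with $\Delta\psi=S\mu-S\nu$. By Eqns. 2 and 1,

$$\|\Delta\psi\|_{L^2}^2=\int_{M\times M}\big(\psi(x)-\psi(y)\big)\,d\pi\le C_\alpha\|\Delta\psi\|_{L^2}\int_{M\times M}d(x,y)^\alpha\,d|\pi|,$$

which gives Eqn. 8. For probability measures, take an optimal coupling and apply Jensen's inequality. $\square$

*Proof of Corollary 4.4.* If $\|\nu\|_{\mathcal M}\le\Phi$ and $E(\nu)\le E(\bar\mu)$, then $\nu$ minimizes Problem 5, so $\nu=\bar\mu$. Every other measure of norm at most $\Phi$ thus has strictly greater distortion. By Theorem 4.2, $\bar\mu$ is a cone configuration only if it is zero.

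Given $\varepsilon>0$, choose finitely many interior points such that every point of $M$ is within $\varepsilon$ of one of them. Let $T$ send each point of $M$ to the nearest chosen point, with ties broken by index. The pushforward $\nu_\varepsilon:=T_\#\bar\mu$ is a cone configuration of total angle at most $\Phi$. Eqn. 8 with $\pi=(\mathrm{id},T)_\#\bar\mu$ gives $\|S\bar\mu-S\nu_\varepsilon\|_{L^2}\le C_\alpha\Phi\,\varepsilon^\alpha$. Hence $E(\nu_\varepsilon)\to E(\bar\mu)$. $\square$

## 6 COMPARISONS

The proofs of Soliman et al. and of Ponce and Wilmet both bound $v$ pointwise and then pass from boundedness to finite energy.

*Via the adjoint state.* Soliman et al. [2018] derive an optimality system from Fenchel–Rockafellar duality and use it to separate the supports of $\bar\mu^+$ and $\bar\mu^-$. They bound $v$ using the maximum principle for logarithmic potentials and a barrier. An approximation argument then extends the energy identity to measures.

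*Via truncation.* Ponce and Wilmet [2018] avoid duality by using the inequality $\|\Delta\min(v,k)\|_{\mathcal M}\le\|\Delta v\|_{\mathcal M}$ for $k\ge0$ [Brezis and Ponce 2008]. This nonlinear estimate carries the difficulty. Their proof of the version they need uses mollification, the Morse–Sard theorem, and the divergence theorem on level sets. An interpolation inequality then takes them from $L^\infty$ to $H_0^1$.

*Via the resolvent.* Our competitor depends linearly on $v$, so the corresponding inequality, Lemma 5.1, is a single line. The competitor also lies in $V$, so we can integrate by parts without approximation. The energy bound comes out of the comparison itself, and no interpolation step is needed.

For stability, the two-line proof in Sec. 5.2 replaces direct estimates of the logarithmic kernel. It uses the same estimate that we used to define $S$.

## 7 LIMITATIONS AND FUTURE WORK

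Like the original regularity theorem, ours assumes a uniform penalty, fixed boundary data, and distortion measured over the whole surface. We do not treat closed surfaces or nonsmooth or noncompact domains, and we make no claims about the numerical algorithm. The argument uses the linearity of the equation and the quadratic form of $E$, whereas truncation also handles semilinear equations and other $L^p$ distortions. Finally, Corollary 4.4 controls the total angle but not the number of cones. It would be interesting to know how many cones are needed to come within a given tolerance of the optimum.

## A SMOOTH FORMULATION (DETAILS)

### A.1 Existence and Uniqueness

*Proof of Proposition 4.1.* Since $\lambda>0$, a minimizing sequence is bounded in $\mathcal M=C(M)^*$ and has a weak-\* convergent subsequence. By Eqn. 2, the corresponding potentials converge weakly in $L^2$ to the potential of the limit. Both terms of the objective are lower semicontinuous under this convergence, so the limit is a minimizer.

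Deleting mass on $\partial M$ leaves the potential unchanged and reduces the norm, so no minimizer has such mass. By strict convexity of $\|\cdot\|_w^2$, all minimizers have the same potential. By Eqn. 2, this potential determines the measure in the interior. $\square$

### A.2 Pointwise Bounds

The resolvent also yields the pointwise bound on which earlier proofs rest. We follow the truncation idea of Ponce and Wilmet [2018], with Lemma 5.1 in place of the Kato-type inequality.

**Proposition A.1.** *The potential $v=S\bar\mu$ satisfies $\|v\|_{L^\infty}\le\|f\|_{L^\infty}$.*

*Proof.* Let $k:=\|f\|_{L^\infty}$ and $y:=\min(v,k)$, which lies in $H_0^1$ by Theorem 4.2. Write $A:=\Delta R_t=w(I-R_t)/t$. The maximum principle gives $R_ty\le k$, $R_ty\le R_tv$, and $R_t1\le1$.

Where $v\ge k$ we have $Ay\ge0$, and where $v<k$ we have $Ay\ge Av$. The negative parts therefore satisfy $(Ay)^-\le(Av)^-$. By symmetry of $R_t$,

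$$\int_M(Av-Ay)\,dA=\tfrac1t\langle v-y,\,1-R_t1\rangle\ge0.$$

Since $|a|=a+2a^-$, these two facts and Lemma 5.1 give $\|Ay\|_{L^1}\le\|Av\|_{L^1}\le\|\bar\mu\|_{\mathcal M}$. Comparing $\bar\mu$ with $(Ay)\,dA$ yields $\|f-v\|_w\le\|f-R_ty\|_w$.

Testing Eqn. 4 for $R_ty$ with $y-R_ty$ gives

$$\|y-R_ty\|_w^2=tD(R_ty,\,y-R_ty)\le tD(y)/4.$$

Letting $t\to0$, we conclude that $\|f-v\|_w\le\|f-y\|_w$. But $|f-y|<|f-v|$ almost everywhere on $\{v>k\}$, and $y=v$ elsewhere. Hence $v\le k$ almost everywhere. Replacing $(f,\bar\mu)$ by $(-f,-\bar\mu)$ gives the lower bound. $\square$
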